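\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\theoremstyle{plain}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{proposition}{\bf{Proposition}}
\newtheorem{assumption}{\bf{Assumption}}
\theoremstyle{remark}
\newtheorem{remark}{\bf{Remark}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Tcon}{T_{\mathrm{con}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Consensus Time of Asynchronous Semi-Decentralized Federated Edge Learning with Time-Varying Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous semi-decentralized federated edge learning (SD-FEEL), each edge server averages its model with its neighbors as soon as its own cluster finishes an iteration. Training guarantees depend on how quickly these exchanges lead to consensus. We determine the worst case when iterations last between $1/H$ and $1$ time units and their durations may change over time. For bounded degrees and mixing weights bounded away from zero, the consensus time on a network with spectral gap at least $\lambda$ is $\mathcal{O}(H/(\lambda\log^2(2H)))$. For all large $H$ and all $\lambda$ below an absolute constant, we construct a network of maximum degree three and a periodic schedule that attain this bound. Since waiting for the slowest cluster gives consensus in time $\mathcal{O}(1/\lambda)$, letting clusters run faster can delay consensus by a factor that is almost linear in $H$, even on an expander. Under the same assumptions, we obtain the worst-case order of the model disagreement during training with non-IID linear losses.
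\end{abstract}

\section{Introduction}
Federated learning trains a shared model on data that stay on the clients' devices \cite{mcmahan}. Moving the aggregation to the network edge shortens the latency, but one edge server reaches only a few clients. \emph{Semi-decentralized federated edge learning} (SD-FEEL) \cite{castiglia,sunsync} therefore uses $D$ edge servers, each of which coordinates a cluster of clients and averages its model with neighboring servers.

To keep fast clusters from waiting for slow ones, Sun, Shao, Mao, and Zhang \cite{sunasync} let every server trigger the aggregation on its own schedule, with weights that discount stale models; see also \cite{sunjournal}. A fast cluster may then complete up to $H$ iterations while a slow one completes one, where $H$ is the \emph{heterogeneity gap}. The network enters their convergence bound through the accumulated distance between products of mixing matrices and the exact average. They estimate it by $1/(1-\rho_{\max})$, where $\rho_{\max}$ is the largest second eigenvalue of a single mixing matrix. However, one aggregation leaves all non-neighbors untouched, so $\rho_{\max}=1$ unless the network is complete. The dependence of this term on $H$ thus remains to be determined, in particular for time-varying speeds, which \cite{sunasync} leaves to future work. General analyses of decentralized training do not settle the question, since they take the mixing rate over a time window as an assumption \cite{koloskova,agraf}.

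When links are activated by independent Poisson clocks, consensus is controlled by the Laplacian weighted by the activation rates \cite{boyd,even}, and raising a rate can only improve the guarantee. For deterministic schedules, Nedi\'c \emph{et al.} \cite{nedic} proved that $\mathcal{O}(D^2)$ communication windows suffice on any connected topology. The closest work to ours is by Sauerwald and Zanetti \cite{sz}. They bound the mixing time on a dynamic graph in terms of the window length $w$ and the spectral gap of the average transition matrix, using the fact that changing a value by $\epsilon$ within $w$ steps dissipates variance of order $\epsilon^2/w$. In our setting, this argument gives consensus in $\mathcal{O}(H/\lambda)$ iterations of the slowest cluster, where $\lambda$ is the spectral gap of the network. Their slowly mixing examples with a common stationary distribution need that distribution to be highly non-uniform, which symmetric weights exclude. In a related direction, Peres and Winkler \cite{pw} asked whether extra updates can delay mixing, and Holroyd \cite{holroyd} gave examples on three and four sites in which they do. We are not aware of a published improvement of $\mathcal{O}(H/\lambda)$ for bounded-degree networks, or of an example that comes close to it.

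In this paper, we show that the worst-case consensus time under time-varying speeds is of order $H/(\lambda\log^2 H)$, provided that the degrees are bounded and the mixing weights are bounded away from zero. The upper bound holds for all such systems. The lower bound holds for large $H$ and for $\lambda$ below an absolute constant, on a network of maximum degree three whose size grows with $H$. Hence the exponent of $H$ in $\mathcal{O}(H/\lambda)$ cannot be lowered, and exactly two logarithms can be saved. We deduce the worst-case order of the network term in \cite{sunasync} and of the model disagreement for linear losses. We also show that discounts tending to zero, which violate the assumption on the weights, have an unbounded worst case already for $H=1$.

Section \ref{sec:system} describes the system model. Section \ref{sec:schedule} constructs the slow network and its schedule, and Section \ref{sec:analysis} proves the matching bounds. Section \ref{sec:training} derives the consequences for training, and Section \ref{sec:conclusion} concludes.

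\section{System Model}\label{sec:system}
The $D$ edge servers form a connected simple graph $\mathcal{G}$, and $\mathcal{N}_d$ is the set of neighbors of server $d$. Let $\mathbf{B}$ be an oriented incidence matrix, so that $(\mathbf{B}\bm{x})_e$ is the difference of $\bm{x}\in\mathbb{R}^D$ across the edge $e$. The \emph{spectral gap} $\lambda(\mathcal{G})$ is the second smallest eigenvalue of $\mathbf{B}^\TT\mathbf{B}$. The clusters hold equal amounts of data, so the exact average is given by $\mathbf{J}\triangleq\frac1D\mathbf{1}\mathbf{1}^\TT$. Aggregation treats all model coordinates alike, and it suffices to consider one scalar $x_d$ per server.

In iteration $k$, one server $d=d_k$ \emph{triggers} the inter-cluster aggregation, which performs the simultaneous updates
\begin{equation}\label{eq:update}
\begin{split}
x_i&\leftarrow x_i+p_k^{i}(x_d-x_i),\quad i\in\mathcal{N}_d,\\
x_d&\leftarrow x_d+\sum_{i\in\mathcal{N}_d}p_k^{i}(x_i-x_d).
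\end{split}
\end{equation}
The weights $p_k^i$, $i\in\mathcal{N}_d\cup\{d\}$, are positive and sum to one. Thus \eqref{eq:update} is multiplication by a symmetric doubly stochastic matrix $\mathbf{P}_k$. The staleness-aware matrix of \cite[Eq. (5)]{sunasync} corresponds to
\begin{equation}\label{eq:weights}
p_k^i=\frac{\psi(\delta_k^{(i)})}{\sum_{j\in\mathcal{N}_d\cup\{d\}}\psi(\delta_k^{(j)})},
\end{equation}
where $\psi$ is positive and non-increasing, and $\delta_k^{(i)}$ counts the iterations since server $i$ last triggered. Our results do not depend on whether the triggering server resets its own staleness before or after the aggregation.

\begin{assumption}\label{ass}
For some $H\ge1$, $\Delta$, and $\lambda,\alpha>0$, we assume:
\begin{itemize}
\item (Speeds) Every server first triggers in the time interval $(0,1]$, and its consecutive triggers are at least $1/H$ and at most $1$ apart. Simultaneous triggers are executed in some order.
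\item (Topology) All degrees are at most $\Delta$, and $\lambda(\mathcal{G})\ge\lambda$.
\item (Weights) $p_k^i\ge\alpha$ for all $k$ and all $i\in\mathcal{N}_{d_k}\cup\{d_k\}$.
\end{itemize}
\end{assumption}

The first condition bounds the staleness as in \cite[Lemma 1]{sunasync}, but lets the durations vary over time. The third holds for \eqref{eq:weights} whenever $\inf\psi>0$, with $\alpha=\inf\psi/((\Delta+1)\psi(0))$. The case $\inf\psi=0$ is treated in Section \ref{sec:vanishing}.

Let $\mathbf{\Phi}(s,t)$ be the product of the matrices applied in the time interval $(s,t]$, with later factors on the left, and let $\rho(s,t)\triangleq\|\mathbf{\Phi}(s,t)-\mathbf{J}\|_{\mathrm{op}}$. Every $\mathbf{P}_k$ maps $\mathbf{1}^\perp$ to itself with norm at most one. Hence $\rho$ is submultiplicative over adjacent intervals, and it does not increase when the interval is enlarged. The \emph{consensus time} is
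\begin{equation*}
\Tcon\triangleq\inf\{T:\rho(s,s+T)\le\tfrac12\text{ for all }s\ge0\},
\end{equation*}
and we will compare it with
\begin{equation*}
T_*\triangleq\frac{H}{\lambda\log^2(2H)}.
\end{equation*}
Logarithms are to base two. The positive constants $c$ and $C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $\Delta$ and $\alpha$. Since $\lambda\le\|\mathbf{B}\|_{\mathrm{op}}^2\le2\Delta$, we have $T_*\gtrsim1$.

\section{A Worst-Case Schedule for SD-FEEL}\label{sec:schedule}
The construction imitates a counter-current heat exchanger. Each server has a virtual position on a long circle and exchanges models only with servers at the same position. Half of the servers at each position then step to the left and half to the right, so information merely diffuses along the circle. The difficulty is that the servers at each position must be connected, although many of them travel far and none has more than three neighbors. We connect them through a hierarchy of servers that oscillate at all dyadic scales.

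Fix integers $m\ge1$ and $N\ge26$, and let $n\triangleq2^m$. The construction has three steps.

\subsubsection{Particle Motion}
We use auxiliary \emph{particles}, arranged in layers $r=0,\dots,2m-1$. Layer $r$ has scale $n_r\triangleq2^{\min\{r,m\}}$. The \emph{state} of a particle consists of a position $\xi\in\mathbb{Z}_{Nn}$ and a direction $\sigma\in\{\pm1\}$. At stage $0$, each layer has one particle in every state with $\xi$ even. From one stage to the next, a particle of layer $r$ moves from $\xi$ to $\xi+\sigma$, and it reverses its direction if and only if the new position is a multiple of $n_r$.

This rule permutes the states and changes the parity of the position. Therefore, at stage $j$, each layer has exactly one particle in every state with $\xi\equiv j \pmod 2$.

A particle of layer $r$ shuttles between two consecutive multiples of $n_r$ with period $2n_r$. In particular, it stays in one of the $N$ arcs $[an,(a+1)n]$, called its \emph{block}, and the whole system has period $2n$. In each step, every unit segment of the circle is traversed by exactly one particle of each layer. Hence a block contains $mn$ \emph{short} particles (those with $r<m$) and $mn$ \emph{long} particles (those with $r\ge m$).

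\subsubsection{Server Topology}
Marcus, Spielman, and Srivastava \cite{mss} proved that for every $h\ge2$ there is a $3$-regular bipartite multigraph with $h$ vertices on each side and spectral gap at least $3-2\sqrt2$. We call it a Ramanujan multigraph. Define a multigraph $\Gamma$ on the particles with three kinds of edges.
\begin{itemize}
\item \emph{Chain edges} join two particles of consecutive layers that have the same state at some stage. They also join two particles of layer $0$ that have the same position at some stage.
\item \emph{Expander edges} form a Ramanujan multigraph between the short and the long particles of each block.
\item \emph{Boundary edges} join each long particle to the particle of its layer that it meets at the right end of its block. The latter belongs to the next block. A long particle visits each end of its block once per period, so these edges form perfect matchings between the long particles of consecutive blocks.
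\end{itemize}

The degrees of $\Gamma$ are at most $13$. Indeed, two particles of layers $r-1$ and $r$ that share a state continue to share it until they arrive at a multiple of $n_{r-1}$. A particle of either layer arrives at such a multiple once every $n_{r-1}$ stages, and the two layers have the common period $2n_r\le4n_{r-1}$. Thus a particle has at most four chain edges to each adjacent layer. Layer $0$ has period two, so each of its particles has at most two chain edges within that layer. This gives at most eight chain edges, three expander edges, and two boundary edges per particle.

To obtain $\mathcal{G}$, replace every particle by a \emph{comb}, which is a path of $13$ \emph{spine} servers with one \emph{tooth} server attached to each. Realize every edge of $\Gamma$ by an edge between teeth of the two combs, using each tooth at most once. Then $\mathcal{G}$ is simple, has maximum degree three, and has $D=52mNn$ servers.

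At stage $j$, server $d$ inherits the position $\xi_j(d)$ and the direction $\sigma_j(d)$ of its particle. The servers at a common position form a \emph{group}. Every group has $S\triangleq104m$ servers, half of them in each direction.

\subsubsection{Trigger Times}
Number the servers $1,\dots,D$, and let $R\triangleq S^2$. For $i=0,1,\dots$, assign the time slot $(i/H,(i+1)/H]$ to stage $\lfloor i/R\rfloor$. In this slot, server $d$ triggers at time $(i+d/D)/H$ if all its neighbors are in its group, and otherwise it does not trigger.

Spine servers and unused teeth trigger in every slot. Any other tooth triggers exactly when the tooth joined to it is in its group. Call an edge \emph{used} when one of its endpoints triggers. The edges used in a slot are then precisely the edges inside groups.

\begin{lemma}\label{lem:construction}
The construction has the following properties.
\begin{itemize}
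\item[(a)] Every group induces a connected subgraph of $\mathcal{G}$.
\item[(b)] If $2nR\le H$, the speed condition of Assumption \ref{ass} holds.
\item[(c)] $\lambda(\mathcal{G})\ge c_0/N^2$ for an absolute constant $c_0>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For each direction, the $2m$ particles of the group with that direction form a path of chain edges. The two paths are joined in layer $0$.

(b) Triggers of one server differ by multiples of $1/H$, and the schedule has period $2nR/H\le1$. It remains to show that every tooth triggers, i.e., that the endpoints of every edge of $\Gamma$ share a position at some stage. For chain and boundary edges, this holds by definition. For an expander edge, measure positions within the block and subtract the position of the short particle from that of the long one. This difference is even and changes by at most two per stage. It is non-positive when the long particle is at the left end and non-negative when it is at the right end, so it vanishes at some stage.

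(c) All constants here are absolute. Let $\bm{x}\in\mathbb{R}^D$ and $Q\triangleq\|\mathbf{B}\bm{x}\|^2$. For a particle $v$, let $X_v$ be the value at its first spine server. Since the combs have bounded size,
\begin{equation*}
\sum_v\sum_{d\in\mathrm{comb}(v)}(x_d-X_v)^2+\sum_{vv'\in\Gamma}(X_v-X_{v'})^2\lesssim Q.
\end{equation*}
Let $\mu_a$ be the mean of $X$ over block $a$. The expander edges give $\sum_a\sum_{v\in\text{block }a}(X_v-\mu_a)^2\lesssim Q$. For each of the $mn$ boundary edges $vv'$ between blocks $a$ and $a+1$, write
\begin{equation*}
\mu_a-\mu_{a+1}=(\mu_a-X_v)+(X_v-X_{v'})+(X_{v'}-\mu_{a+1}).
\end{equation*}
Squaring and summing yields $mn\sum_a(\mu_a-\mu_{a+1})^2\lesssim Q$. Finally, $\sum_a(\mu_a-\mu_0)^2\le N^2\sum_a(\mu_a-\mu_{a+1})^2$ by the Cauchy--Schwarz inequality. Combining these estimates gives $\|\bm{x}-\mathbf{J}\bm{x}\|^2\le\|\bm{x}-\mu_0\mathbf{1}\|^2\lesssim N^2Q$.
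\end{proof}

\section{Consensus Analysis}\label{sec:analysis}
A \emph{sweep} is a sequence of updates \eqref{eq:update} in which no server triggers twice. By the speed condition, the iterations in a half-open time interval of length at most $1/H$ form a sweep. Both of our bounds start from the following version of the standard energy estimate for averaging; cf. \cite{nedic,sz}.

\begin{lemma}\label{lem:sweep}
Suppose that the degrees are at most $\Delta$ and the weights are at least $\alpha$. Let a sweep map $\bm{x}^-$ to $\bm{x}^+$, and let $E\triangleq\|\bm{x}^-\|^2-\|\bm{x}^+\|^2$. Then:
\begin{itemize}
\item[(a)] $\bm{x}^+-\bm{x}^-=\mathbf{B}^\TT\bm{f}$, where $\bm{f}$ vanishes on unused edges and $\|\bm{f}\|^2\lesssim E$.
\item[(b)] $\sum_d\omega_d^2\lesssim E$, where $\omega_d$ is the difference between the largest and smallest values held by $d$ during the sweep.
\item[(c)] $\sum_{e\text{ used}}(\mathbf{B}\bm{x}^+)_e^2\lesssim E$.
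\end{itemize}
\end{lemma}
\begin{proof}
Consider one trigger of server $d$, and write $u_i\triangleq x_i-x_d$ for $i\in\mathcal{N}_d$. By \eqref{eq:update}, the squared norm decreases by
\begin{equation*}
2\sum_ip^iu_i^2-\sum_i(p^iu_i)^2-\Big(\sum_ip^iu_i\Big)^2.
\end{equation*}
Each subtracted term is at most $(1-p^d)\sum_ip^iu_i^2$, so the decrease is at least $2\alpha^2\sum_iu_i^2$.

An edge $e$ is used at most twice. Let $\epsilon_e$ be the sum of the corresponding values $|u_i|$, so that $\sum_e\epsilon_e^2\le E/\alpha^2$. Each use transfers an amount of at most $|u_i|$ from one endpoint to the other. This proves (a), with $|f_e|\le\epsilon_e$. It also gives $\omega_d\le\sum_{e\ni d}\epsilon_e$, which proves (b). For a used edge $e=dd'$, we have $|(\mathbf{B}\bm{x}^+)_e|\le\epsilon_e+\omega_d+\omega_{d'}$, which proves (c).
\end{proof}

\subsection{Lower Bound}
Consider the system of Section \ref{sec:schedule} with any weights that are at least $\alpha$. Let $\theta\triangleq2\pi/(Nn)$, and define vectors $\bm{z}_j,\bm{w}_j\in\mathbb{R}^D$ by
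\begin{align*}
z_j(d)&\triangleq\sqrt{2/D}\,\cos(\theta\xi_j(d)),\\
w_j(d)&\triangleq\sqrt{2/D}\,\sigma_j(d)\sin(\theta\xi_j(d)).
\end{align*}
The occupied positions are equally spaced and equally populated, so both are unit vectors orthogonal to $\mathbf{1}$. Let $\mathbf{\Phi}_{i,j}$ be the product of the mixing matrices in stages $i,\dots,j-1$. The next lemma shows that the models follow the moving profile $\bm{z}_j$ for about $\theta^{-2}$ stages.

\begin{lemma}\label{lem:slow}
For all integers $i,M\ge0$, we have
\begin{equation*}
\ip{\mathbf{\Phi}_{i,i+M}\bm{z}_i}{\bm{z}_{i+M}}\ge1-C\theta\sqrt M.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\bm{x}_j\triangleq\mathbf{\Phi}_{i,j}\bm{z}_i$, and let $\mathbf{\Pi}_j$ be the orthogonal projection that averages within the groups of stage $j$. Every matrix $\mathbf{P}_k$ of this stage satisfies $\mathbf{P}_k\mathbf{\Pi}_j=\mathbf{\Pi}_j=\mathbf{\Pi}_j\mathbf{P}_k$. In particular, it fixes $\bm{z}_j$ and does not increase $\|(\mathbf{I}-\mathbf{\Pi}_j)\bm{x}\|$.

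By Lemma \ref{lem:construction}(a), any two of the $S$ servers of a group are joined within it by a path of length less than $S$. Hence $\|(\mathbf{I}-\mathbf{\Pi}_j)\bm{x}\|^2\le S^2\sum_e(\mathbf{B}\bm{x})_e^2$, where the sum is over the edges inside groups. All these edges are used in every slot of the stage. By Lemma \ref{lem:sweep}(c), the value of $\|(\mathbf{I}-\mathbf{\Pi}_j)\bm{x}\|^2$ after a slot is at most $CS^2$ times the decrease of $\|\bm{x}\|^2$ in that slot. Summing over the $R=S^2$ slots and using monotonicity gives
\begin{equation*}
\beta_j^2\triangleq\|(\mathbf{I}-\mathbf{\Pi}_j)\bm{x}_{j+1}\|^2\lesssim\|\bm{x}_j\|^2-\|\bm{x}_{j+1}\|^2.
\end{equation*}
Consequently, $\sum_j\beta_j^2\lesssim1$.

Since $\xi_{j+1}=\xi_j+\sigma_j$, we have $\bm{z}_{j+1}=\bm{z}_j\cos\theta-\bm{w}_j\sin\theta$. Moreover, $\mathbf{\Pi}_j\bm{w}_j=\bm{0}$, because the two directions are equally frequent in every group. Using $\ip{\bm{x}_{j+1}}{\bm{z}_j}=\ip{\bm{x}_j}{\bm{z}_j}\in[-1,1]$, we obtain
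\begin{equation*}
\ip{\bm{x}_{j+1}}{\bm{z}_{j+1}}\ge\ip{\bm{x}_j}{\bm{z}_j}-\theta^2/2-\theta\beta_j.
\end{equation*}
By the Cauchy--Schwarz inequality, the total loss over $M$ stages is at most $\theta^2M/2+C\theta\sqrt M$. This proves the claim when $\theta\sqrt M\le1$. Otherwise, the claim is trivial for $C\ge2$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are an absolute constant $\lambda_0>0$ and, for each $\alpha>0$, a constant $H_0$ with the following property. For all $H\ge H_0$ and $0<\lambda\le\lambda_0$, there are a network and a periodic schedule that satisfy the speed and topology conditions of Assumption \ref{ass} with $\Delta=3$, such that for all weights bounded below by $\alpha$,
\begin{equation*}
\rho(s,t)>\tfrac12\quad\text{whenever }0\le s\le t\le s+cT_*.
\end{equation*}
In particular, $\Tcon\gtrsim T_*$.
\end{theorem}
\begin{proof}
Let $\lambda_0\triangleq c_0/26^2$ and $N\triangleq\lfloor\sqrt{c_0/\lambda}\rfloor\ge26$. Let $m$ be the largest integer with $2^{m+1}(104m)^2\le H$, which is positive for large $H_0$. Lemma \ref{lem:construction} gives the speed and topology conditions. Maximality of $m$ gives $H<16nR$. Since $m\le\log H$, this implies $n\gtrsim H/\log^2(2H)$.

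Let $M\triangleq\lfloor\gamma/\theta^2\rfloor$, where $\gamma>0$ is a sufficiently small constant depending only on $\alpha$, and take $H_0$ so large that $M\ge4$. Lemma \ref{lem:slow} yields $\|\mathbf{\Phi}_{i,i+M}-\mathbf{J}\|_{\mathrm{op}}\ge1-C\sqrt\gamma>\frac12$ for every $i$. The duration of $M$ stages is
\begin{equation}\label{eq:duration}
\frac{MR}{H}\gtrsim\frac{N^2n^2R}{H}\ge\frac{N^2n}{16}\gtrsim T_*.
\end{equation}
Every interval of at most half this length is contained in $M$ consecutive stages, which completes the proof.
\end{proof}

\subsection{Upper Bound}
We now consider any system satisfying Assumption \ref{ass}. The argument of \cite{sz} bounds the velocity of the models by the square root of the dissipated energy. We will show that their average velocity over $2^r$ slots is smaller by a factor of order $r$. The proof adapts the classical Marcinkiewicz integral \cite[Ch. I]{stein}, which weights a function by its distance to a given set. Here, the set consists of the times at which an edge is used.

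We need two classical inequalities. Hardy's inequality \cite[Thm. 326]{hlp} states that
\begin{equation}\label{eq:hardy}
\sum_{i\ge1}\Big(\frac{g_1+\dots+g_i}{i}\Big)^2\le4\sum_{i\ge1}g_i^2.
\end{equation}
The Hardy--Littlewood maximal theorem \cite{hl} states that, for $f\in\ell^2(\mathbb{Z})$, the sequence
\begin{equation*}
f^*(t)\triangleq\sup_{h\ge0}\frac1{2h+1}\sum_{|i|\le h}|f(t+i)|
\end{equation*}
satisfies $\|f^*\|\le C\|f\|$ with an absolute constant. Norms of sequences are taken in $\ell^2(\mathbb{Z})$, and we write $g'(t)\triangleq g(t)-g(t-1)$.

Fix a time window $(s,s+1]$ and an initial vector $\bm{x}(0)\perp\mathbf{1}$. Divide the window into $\nu\triangleq2^{\lceil\log H\rceil}$ equal half-open slots, each of which is a sweep. Let $\bm{x}(t)$ be the vector after $t$ slots. Set $\bm{x}(t)=\bm{x}(0)$ for $t<0$ and $\bm{x}(t)=\bm{x}(\nu)$ for $t>\nu$. Define
\begin{equation*}
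E\triangleq\|\bm{x}(0)\|^2-\|\bm{x}(\nu)\|^2,\qquad u_e(t)\triangleq(\mathbf{B}\bm{x}(t))_e.
\end{equation*}
Let $\mathcal{A}_e\subseteq\{1,\dots,\nu\}$ be the set of slots that use $e$. It is non-empty, since every server triggers in the window. By Lemma \ref{lem:sweep}, we have $\bm{x}(t)-\bm{x}(t-1)=\mathbf{B}^\TT\bm{f}(t)$, where $f_e(t)=0$ for $t\notin\mathcal{A}_e$, and
\begin{equation}\label{eq:energy}
\sum_e\Big(\|f_e\|^2+\|u_e'\|^2+\sum_{t\in\mathcal{A}_e}u_e(t)^2\Big)\lesssim E.
\end{equation}

For integers $r,q\ge0$, let $b_{e,q}(t)\triangleq\max\{8^q,\mathrm{dist}(t,\mathcal{A}_e)\}$, and define $V_r,W_q\ge0$ by
\begin{align*}
V_r^2&\triangleq4^{-r}\sum_{t\in\mathbb{Z}}\|\bm{x}(t+2^r)-\bm{x}(t)\|^2,\\
W_q^2&\triangleq\sum_e\|u_e/b_{e,q}\|^2.
\end{align*}
Both are finite. The triangle inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:mono}
V_{r+1}\le V_r\le V_0\lesssim\sqrt E.
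\end{equation}
The next two lemmas bound these quantities in terms of each other.

\begin{lemma}\label{lem:W}
For all $q\ge0$, we have $W_q^2\lesssim V_q^2+2^{-q}E$.
\end{lemma}
\begin{proof}
Fix an edge and drop the subscripts of $u_e$, $\mathcal{A}_e$, and $b_{e,q}$. We first show that every sequence $g$ satisfies
\begin{equation}\label{eq:cells}
\|g/b\|^2\le8\|g'\|^2+10\cdot8^{-q}\sum_{a\in\mathcal{A}}g(a)^2.
\end{equation}
Assign each integer to a nearest point of $\mathcal{A}$, breaking ties to the left. This partitions $\mathbb{Z}$ into intervals. On the interval of $a\in\mathcal{A}$, use $g(t)^2\le2(g(t)-g(a))^2+2g(a)^2$. Since $b(t)\ge|t-a|$ there, applying \eqref{eq:hardy} on both sides of each $a$ bounds the total contribution of the first terms by $8\|g'\|^2$. For the second terms, use $\sum_{i\in\mathbb{Z}}\max\{8^q,|i|\}^{-2}\le5\cdot8^{-q}$. This proves \eqref{eq:cells}.

Now let $\bar u(t)\triangleq2^{-q}\sum_{i=0}^{2^q-1}u(t+i)$, so that $\|u-\bar u\|\le2^q\|u'\|$. Applying \eqref{eq:cells} to $\bar u$ and using $b\ge8^q$, we obtain
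\begin{equation*}
\|u/b\|^2\lesssim\|\bar u'\|^2+8^{-q}\Big(\sum_{a\in\mathcal{A}}u(a)^2+4^q\|u'\|^2\Big).
\end{equation*}
Since $\bar u'(t+1)=2^{-q}(u(t+2^q)-u(t))$, we have $\sum_e\|\bar u_e'\|^2\le2\Delta V_q^2$. Summing over the edges and applying \eqref{eq:energy} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:V}
For all $q\ge0$, we have $\sum_{r\ge3q}V_r^2\lesssim\sqrt E\,W_q$.
\end{lemma}
\begin{proof}
Let $h=2^r\ge8^q$. From $\bm{x}(t+h)-\bm{x}(t)=\mathbf{B}^\TT\sum_{i=1}^h\bm{f}(t+i)$, we get
\begin{multline*}
\|\bm{x}(t+h)-\bm{x}(t)\|^2\\
=\sum_e\big(u_e(t+h)-u_e(t)\big)\sum_{i=1}^hf_e(t+i).
\end{multline*}
Take absolute values, sum over $t$, and shift the index in the terms containing $u_e(t+h)$. This gives
\begin{equation*}
V_r^2\le\sum_e\sum_t\frac{|u_e(t)|}{h^2}\sum_{|i|\le h}|f_e(t+i)|.
\end{equation*}
The innermost sum is at most $3hf_e^*(t)$. It vanishes unless $h\ge b_{e,q}(t)$, because $f_e$ is supported on $\mathcal{A}_e$. The sum of $1/h$ over the powers of two with $h\ge b$ is at most $2/b$. Therefore,
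\begin{equation*}
\sum_{r\ge3q}V_r^2\le6\sum_e\sum_tf_e^*(t)\frac{|u_e(t)|}{b_{e,q}(t)}.
\end{equation*}
The Cauchy--Schwarz inequality, the maximal theorem, and \eqref{eq:energy} complete the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for all $s\ge0$, we have
\begin{equation*}
\rho(s,s+1)^2\le1-\frac{c\lambda\log^2(2H)}{H}.
\end{equation*}
In particular, $\Tcon\lesssim T_*$.
\end{theorem}
\begin{proof}
We claim that
\begin{equation}\label{eq:decay}
V_q\lesssim\frac{\sqrt E}{q+1}\quad\text{for all }q\ge0.
\end{equation}
By \eqref{eq:mono}, we may assume $E>0$. For $q\ge1$, \eqref{eq:mono} and Lemmas \ref{lem:W} and \ref{lem:V} give
\begin{equation*}
qV_{4q}^2\le\sum_{r=3q}^{4q}V_r^2\lesssim\sqrt E\,V_q+2^{-q/2}E.
\end{equation*}
Thus $a_q\triangleq qV_q/\sqrt E$ satisfies $a_{4q}^2\le C(a_q+1)$. By induction, $a_q\le\max\{a_1,2C,1\}$ whenever $q$ is a power of four. Together with \eqref{eq:mono}, this proves \eqref{eq:decay}. Lemma \ref{lem:W} now yields $W_q^2\lesssim E/(q+1)^2$.

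Choose $q=\lfloor(\log\nu)/3\rfloor$, so that $8^q\le\nu$. For $-\nu\le t<0$, we have $u_e(t)=u_e(0)$ and $b_{e,q}(t)\le2\nu$. Hence
\begin{equation*}
\frac{\lambda\|\bm{x}(0)\|^2}{4\nu}\le\frac{\|\mathbf{B}\bm{x}(0)\|^2}{4\nu}\le W_q^2\lesssim\frac{E}{(q+1)^2}.
\end{equation*}
Since $\nu<2H$ and $q+1\ge\frac13\log(2H)$, we obtain $E\gtrsim\|\bm{x}(0)\|^2/T_*$. This is the first assertion, and the second follows by submultiplicativity.
\end{proof}

\begin{remark}
In the schedule of Theorem \ref{thm:lower}, keep one trigger per server and period, and delete all the others. The result is a round-robin schedule with period at most one. If the weights are still at least $\alpha$, Theorem \ref{thm:upper} with $H=1$ gives $\Tcon\lesssim1/\lambda$. The additional aggregations therefore delay consensus by a factor of order $H/\log^2H$. For $\lambda=\lambda_0$, this happens on a family of expanders.
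\end{remark}

\begin{remark}
Both theorems also hold for pairwise gossip, where the speed condition is imposed on edges and a triggered edge replaces its two values by their mean. Such an update decreases $\|\bm{x}\|^2$ by half the squared difference, so Lemma \ref{lem:sweep} holds for sequences in which no edge is repeated. The proof of Theorem \ref{thm:upper} is unchanged. For Theorem \ref{thm:lower}, trigger each edge inside a group once per slot, at a fixed offset.
\end{remark}

\section{Implications for Training}\label{sec:training}
\subsection{Consensus Error}
The bounds in \cite[Lemma 3 and Theorem 1]{sunasync} involve the quantities $\rho_{s,k-1}\triangleq\|\mathbf{P}_{k-1}\cdots\mathbf{P}_s-\mathbf{J}\|_{\mathrm{op}}$. The gradient variance is multiplied by $\sum_{s<k}\rho_{s,k-1}^2$, and the squared data heterogeneity by $(\sum_{s<k}\rho_{s,k-1})^2$. We can now give the worst-case order of both sums.

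\begin{corollary}\label{cor:sum}
Let $i\in\{1,2\}$. Under Assumption \ref{ass}, $\sum_{s<k}\rho_{s,k-1}^i\lesssim DHT_*$ for all $k$. In the system of Theorem \ref{thm:lower}, $\sum_{s<k}\rho_{s,k-1}^i\gtrsim DHT_*$ for all large $k$.
\end{corollary}
\begin{proof}
A half-open unit interval contains at most $D\lceil H\rceil$ iterations, so the upper bound follows by summing the geometric decay in Theorem \ref{thm:upper}. For the lower bound, the $D/2$ spine servers trigger in every slot. By \eqref{eq:duration}, the last $MR/(4H)$ time units before iteration $k-1$ contain at least $cDHT_*$ iterations $s$. By the proof of Theorem \ref{thm:lower}, each of them has $\rho_{s,k-1}>\frac12$.
\end{proof}

The slowdown also appears in the models themselves. Consider a scalar model and one client per cluster, with losses $F_d(w)=-g_dw$, where $\sum_dg_d=0$ and $|g_d|\le\kappa$. These losses satisfy \cite[Assumption 1]{sunasync} with non-IIDness $\kappa$. With one exact local gradient step per iteration and learning rate $\eta$, the vector of server models starts from $\bm{y}=\bm{0}$ and evolves as
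\begin{equation*}
\bm{y}\leftarrow\mathbf{P}_k(\bm{y}+\eta g_{d_k}\bm{e}_{d_k}),
\end{equation*}
where $\bm{e}_d$ is the $d$-th unit vector. Its consensus error at time $t$ is $\mathcal{E}(t)\triangleq\frac1D\|(\mathbf{I}-\mathbf{J})\bm{y}(t)\|^2$.

\begin{theorem}\label{thm:training}
For these linear losses and under Assumption \ref{ass}, $\mathcal{E}(t)\lesssim(\eta\kappa HT_*)^2$ for all $t$. In the system of Theorem \ref{thm:lower}, there are such losses and a time $t$ for which $\mathcal{E}(t)\gtrsim(\eta\kappa HT_*)^2$.
\end{theorem}
\begin{proof}
Fix $t$ and a unit vector $\bm{v}\perp\mathbf{1}$. Let $K$ be the last iteration in $(0,t]$, and let $\bm{v}_k\triangleq\mathbf{P}_k\cdots\mathbf{P}_K\bm{v}$. By symmetry of the matrices,
\begin{equation}\label{eq:dual}
\ip{\bm{y}(t)}{\bm{v}}=\eta\sum_{k\le K}g_{d_k}v_k(d_k).
\end{equation}
Going backward from $t$, divide $(0,t]$ into slots of length $1/H$, of which the earliest may be shorter. For a slot $I$ ending at time $t_I$, let $\bm{v}_I\triangleq\mathbf{\Phi}(t_I,t)^\TT\bm{v}$. Let $\bm{z}$ be any vector fixed by all the matrices of $I$. Apply Lemma \ref{lem:sweep}(b) to the reversed sweep, started from $\bm{v}_I-\bm{z}$. It gives $\sum_{k\in I}(v_k(d_k)-z(d_k))^2\lesssim\|\bm{v}_I-\bm{z}\|^2$, and hence
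\begin{equation}\label{eq:slot}
\Big|\sum_{k\in I}g_{d_k}\big(v_k(d_k)-z(d_k)\big)\Big|\lesssim\kappa\sqrt D\,\|\bm{v}_I-\bm{z}\|.
\end{equation}

For the upper bound, take $\bm{z}=\bm{0}$. Theorem \ref{thm:upper} gives $\sum_I\|\bm{v}_I\|\le\sum_I\rho(t_I,t)\lesssim HT_*$. Insert this into \eqref{eq:dual} and \eqref{eq:slot}, and maximize over $\bm{v}$.

For the lower bound, let $\gamma$ and $M$ be as in the proof of Theorem \ref{thm:lower}, and take $t=MR/H$ and $\bm{v}=\bm{z}_M$. Set $g_d=\kappa\cos(\theta\xi_0(d))$ on spine servers and $g_d=0$ on teeth. These values sum to zero. For a slot $I$ of stage $j<M$, take $\bm{z}=\bm{z}_j$.

The matrices of stage $j$ fix $\bm{z}_j$, so $\ip{\bm{v}_I}{\bm{z}_j}=\ip{\bm{z}_M}{\mathbf{\Phi}_{j,M}\bm{z}_j}$. Lemma \ref{lem:slow} and $\|\bm{v}_I\|\le1$ give $\|\bm{v}_I-\bm{z}_j\|^2\lesssim\sqrt\gamma$. Every spine server triggers in $I$ and is within distance $n$ of its initial position. Therefore,
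\begin{equation*}
\sum_{k\in I}g_{d_k}z_j(d_k)\ge\kappa\sqrt{\frac D2}\Big(\frac12-\frac{2\pi}N\Big)\ge\frac{\kappa\sqrt D}6,
\end{equation*}
where we used $N\ge26$. For sufficiently small $\gamma$, \eqref{eq:slot} shows that each of the $MR$ slots contributes at least $\eta\kappa\sqrt D/12$ to \eqref{eq:dual}. Since $MR\gtrsim HT_*$ by \eqref{eq:duration}, the claim follows.
\end{proof}

\begin{remark}
Scaling the learning rate by the speed does not remove the effect. With $\eta=\eta_0/H$, the worst-case consensus error is still of order $(\eta_0\kappa/\lambda)^2H^2/\log^4H$. When all clusters run at the slowest speed with learning rate $\eta_0$, it is $\mathcal{O}((\eta_0\kappa/\lambda)^2)$.
\end{remark}

\subsection{Vanishing Staleness Discounts}\label{sec:vanishing}
The experiments of \cite{sunasync} use $\psi(\delta)=\frac1{2(\delta+1)}$, whose weights are not bounded below uniformly in $D$. Such discounts do not improve the worst case.

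\begin{proposition}\label{prop:vanishing}
Let the weights be given by \eqref{eq:weights} with $\inf\psi=0$. There are networks with $D\to\infty$, degrees at most five, and $\lambda(\mathcal{G})\ge1/18$, together with schedules with $H=1$, such that $\Tcon\to\infty$.
\end{proposition}
\begin{proof}
Merge the parallel edges of a Ramanujan multigraph on $D$ vertices. The resulting graph has spectral gap at least $(3-2\sqrt2)/3>1/18$. Under a uniformly random bijective labeling by $\mathbb{Z}_D$, the expected number of edges whose labels are at cyclic distance at most $\sqrt D$ is $\mathcal{O}(\sqrt D)$. Fix a labeling with $\mathcal{O}(\sqrt D)$ such edges. Add the missing edges of the cycle through the labels, which cannot decrease the gap. Let the servers trigger in cyclic order, once per time unit.

After the first round, the predecessor of a triggering server has staleness one. Thus an edge of cyclic length greater than $\sqrt D$ has weight at most $\psi(\lfloor\sqrt D\rfloor)/\psi(1)=o(1)$. The weights applied in one round to edges outside the cycle therefore sum to $o(D)$.

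At time $1$, start from the vector $\bm{x}$ that equals $1$ on one half of the cycle and $-1$ on the other. All values remain in $[-1,1]$, and only two cycle edges join the halves. Hence the inner product of the current vector with $\bm{x}$, which is initially $D$, changes by $o(D)$ per round. It follows that $\rho(1,1+T)\to1$ for every fixed $T$.
\end{proof}

\begin{remark}
Proposition \ref{prop:vanishing} shows that Theorem \ref{thm:upper} needs a condition on the weights. Together with Theorem \ref{thm:lower}, it shows that no fixed positive non-increasing $\psi$ guarantees consensus time $o(H/\log^2H)$ under time-varying speeds on all networks with degrees at most five and spectral gap at least $\min\{\lambda_0,1/18\}$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We showed that the worst-case consensus time of asynchronous SD-FEEL with time-varying speeds is of order $H/(\lambda\log^2H)$, for bounded degrees, weights bounded away from zero, large $H$, and $\lambda$ below an absolute constant. This determines how far the network term in \cite{sunasync} can be improved when only the range of the iteration durations and the spectral gap are known. Our lower bounds concern consensus and model disagreement, and we do not claim a lower bound on the training loss. The construction is asymptotic, has large constants, and needs coordinated changes of speed, so it does not apply to fixed deadlines. It would be interesting to determine the sharp dependence on the maximum degree, and how much randomness in the iteration durations is needed to prevent the slowdown.

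\end{document}
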